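# The time needed to beat the ℓ_p Grothendieck threshold under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_p$ Grothendieck problem asks for the maximum of a quadratic form with zero diagonal over the unit ball of $\ell_p^n$. Kindler, Naor and Schechtman approximated it in polynomial time within $(1+o(1))p/e$ as $p\to\infty$. For fixed $p>2$ the NP-hardness threshold is known to be $\gamma_p^2$, the squared $L_p$ norm of a standard Gaussian. We study how much time is needed to do better, assuming the randomized exponential time hypothesis.

For fixed $p>2$, every constant factor below $\gamma_p^2$ requires time $\exp(n/\mathrm{polylog}\,n)$. For $p=p(n)\to\infty$, consider time $n^{O(1)}\exp(ne^{-L})$, where $L=L(n)$ is nondecreasing, $(\ln n)^{1-c}\le L\le\ln n$ for a small universal $c>0$, and $p,L$ are efficiently computable. The optimal factor is then asymptotic to $p/e$ if $p\le L$, and to $Le^{-L/p}$ if $p\ge L$. The second bound is attained by a new algorithm.

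## 1 Introduction

Given $p\in[2,\infty]$ and a symmetric $n\times n$ matrix $A$ with zero diagonal, we wish to approximate

$$\mathrm{Opt}_p(A):=\max\Big\{\sum_{i,j=1}^n a_{ij}x_ix_j:\ \|x\|_p\le1\Big\}.$$

Kindler, Naor and Schechtman [17] gave a polynomial time algorithm with factor $p/e+30\log p$. For fixed $p>2$ they showed that the unique games conjecture rules out every factor below $\gamma_p^2$, where $\gamma_p=(\mathbb E|g|^p)^{1/p}$ for a standard Gaussian $g$. Note that $\gamma_p^2\sim p/e$ as $p\to\infty$. Guruswami, Raghavendra, Saket and Wu [12] proved the same lower bound assuming only $\mathrm P\ne\mathrm{NP}$. They, and independently Naor and Schechtman (see [16, Section 5]), also found a matching algorithm.

These results leave two ways of improving on $p/e$. The first is to spend more time. The reductions of [12, 17] start from Smooth or Unique Label Cover, and the latter has subexponential algorithms [2]. They do not exclude a better factor in time $\exp(\sqrt n)$, say. The second is to let $p$ grow with $n$. The factor $p/e$ must eventually stop being optimal, since $O(\log n)$ is achievable at $p=\infty$ [22, 7]. We show that the two questions are linked by the quantity $ne^{-p}$.

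### 1.1 Our results

The randomized exponential time hypothesis (rETH) says that no bounded-error algorithm decides 3SAT instances with $N$ clauses in time $2^{o(N)}$; see [15].

**Theorem 1.1.** *Assume rETH. For every fixed $p\in(2,\infty)$ and $\varepsilon>0$ there is $C$ such that $\mathrm{Opt}_p$ cannot be approximated within $(1-\varepsilon)\gamma_p^2$ in time $\exp(n/(\ln n)^C)$.*

For growing $p$, define

$$\Gamma(p,L):=\max_{0\le s\le L}se^{-s/p}=\begin{cases}p/e,&p\le L,\\ Le^{-L/p},&p\ge L.\end{cases}$$

**Theorem 1.2.** *There is a universal $c>0$ with the following property. Let $p=p(n)\in[2,\infty]$ and $L=L(n)$ be computable in time $n^{O(1)}$. Suppose that $p\to\infty$, that $L$ is nondecreasing, and that $(\ln n)^{1-c}\le L\le\ln n$.*

1. *A randomized algorithm approximates $\mathrm{Opt}_p$ within $(1+o(1))\Gamma(p,L)$ in time $n^{O(1)}\exp(ne^{-L})$.*
2. *Assuming rETH, for no fixed $\varepsilon>0$ is the factor $(1-\varepsilon)\Gamma(p,L)$ achievable in this time. For $L=\ln n$, that is, for polynomial time, it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

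For example, let $p$ be nondecreasing with $(\ln n)^{1-c}\ll p\le\ln n$. Under rETH, time $\exp(ne^{-p})$ does not improve the factor $p/e$ of [17] by any constant. Time $n^{O(1)}\exp(ne^{-(1-\varepsilon)p})$ does, since $(1-\varepsilon)e^{\varepsilon}<1$. In polynomial time and for $p=\alpha\ln n$, the factor $p/e$ is asymptotically optimal exactly when $\alpha\le1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**The role of the diagonal.** The algorithm of [17] does not need the diagonal to vanish. Ours does, and under rETH this is unavoidable: for matrices with arbitrary diagonal, $p/e$ remains optimal up to $p=2L$ (Remark 4.4).

**Earlier work for large $p$.** At $p=\infty$, Minzer and Zheng [19], building on [3], proved hardness within $(\log n)^{1-o(1)}$ under quasi-polynomial reductions. Wu and Yang [25] showed that the semidefinite relaxation has integrality gap $(1+o(1))\ln n$. This agrees with $\Gamma(\infty,\ln n)$. For Set Cover, a trade-off between time and a logarithmic factor is known [8].

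### 1.2 The relation to spin glass models

In [17], $\mathrm{Opt}_p$ is interpreted as the ground state energy of a spin glass in a hard-wall potential well, and the threshold as a computational phase transition. Under rETH, Theorem 1.1 says that for a fixed well this transition is abrupt: the cost jumps from polynomial to nearly exponential.

Our proofs also suggest why the two regimes meet at $p=L$. Time $\exp(ne^{-L})$ lets one cut off a Gaussian distribution of spins at height $\sqrt L$. The $L_p$ norm of a Gaussian comes from values near $\sqrt p$, so the cutoff helps only when $p>L$.

### 1.3 About the techniques

As in [3, 17], our hard quadratic form rewards vectors near a subspace, and repeated coordinates remove its diagonal. The subspace is different. It is built from an ordinary projection game, with no long code and no smoothness assumption. Each coordinate consults an independent random neighbor *for each possible answer* of a vertex. A satisfying labeling activates exactly one summand, much as in Feige's covering reduction [11].

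If the game is sound, we instead get a sum of independent symmetric variables with small variances. Such a sum can be far from Gaussian. Nevertheless its moments are asymptotically at least those of a Gaussian, a phenomenon already visible in [17, Lemma 2.5].

For fixed $p$ we use the games of Bafna, Minzer and Vyas [5]. For growing $p$ we need soundness against lists of polylogarithmic size, together with almost linear total size, alphabets included. The alphabets in [21] are too large in this range, so we construct suitable games in Section 5.

The algorithm runs a random walk whose coordinates freeze when they become large, in the spirit of [18, 1]. The frozen set yields a cheap diagonal matrix $D$ such that $A-D$ has few positive eigenvalues. Such forms can be maximized by enumeration, as in [24].

## 2 Preliminaries and notation

We use normalized norms, $\|x\|_p=(\frac1n\sum_i|x_i|^p)^{1/p}$, which does not affect approximation factors. The unnormalized Euclidean norm is $|x|$, and $A(x)=x^TAx$. An approximation within $\rho$ outputs, with probability at least $2/3$, a number in $[\mathrm{Opt}_p,\rho\,\mathrm{Opt}_p]$. As usual, we suppress the exponentially small errors in solving convex programs. The definition of $\Gamma$ gives

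$$\Gamma(p,\theta L)\ge\theta\,\Gamma(p,L)\qquad(0<\theta\le1).\tag{1}$$

**Definition 2.1.** A *projection game* consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, label sets $\Sigma_u$ for $u\in U$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma_u\to\Sigma$ for $e=(u,v)\in E$. Its *size* is $|E||\Sigma|^2\max_u|\Sigma_u|$. It is *satisfiable* if there are labels $i_u\in\Sigma_u$ and $j_v\in\Sigma$ with $\pi_e(i_u)=j_v$ on every edge. Random vertices are always drawn proportionally to degree.

Given lists $T_v\subseteq\Sigma$, call $u$ *explained* if some $i\in\Sigma_u$ has $\pi_e(i)\in T_v$ for more than an $\varepsilon$ fraction of the edges $e=(u,v)$ at $u$. The game is *$(\ell,\varepsilon)$-sound* if, for all lists of size at most $\ell$, a random $u$ is explained with probability at most $\ell^{-2}$.

If no labeling satisfies more than an $\varepsilon/\ell^3$ fraction of the edges, then the game is $(\ell,\varepsilon)$-sound. To see this, choose each $j_v$ at random from $T_v$.

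We need two estimates for finite sums $S=\sum_jY_j$ of independent, symmetric, bounded random variables.

**Lemma 2.2.** *For $p\in[2,\infty)$ and $b,\varepsilon>0$ there is $\theta>0$ such that, if $\sigma^2:=\mathbb ES^2\le b^2$ and $\max_j\mathbb EY_j^2\le\theta$, then $\mathbb E|S|^p\ge\gamma_p^p\sigma^p-\varepsilon$.*

*Proof.* The case $p=2$ is trivial. For $2<p<4$ we use, as in [13], the formula

$$|y|^p=c_p\int_0^\infty\big(\cos(sy)-1+s^2y^2/2\big)s^{-p-1}\,ds,$$

where $c_p>0$ and the integrand is nonnegative. Consider a sequence of sums with $\theta\to0$ and $\sigma\to\sigma_0$. For each $s$, eventually

$$\mathbb E\cos(sS)\ge\prod_j(1-s^2\mathbb EY_j^2/2)\longrightarrow e^{-s^2\sigma_0^2/2}.$$

Fatou's lemma gives $\liminf\mathbb E|S|^p\ge\gamma_p^p\sigma_0^p$, which suffices by compactness.

For $p\ge4$, put $\varphi(y)=|y|^{p-2}y$ and $S_j=S-Y_j$. The function $y\mapsto\mathbb E\varphi(S_j+y)$ vanishes at $0$. By convexity and symmetry, its derivative is at least $(p-1)\mathbb E|S_j|^{p-2}$. Therefore

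$$\mathbb E|S|^p=\sum_j\mathbb E\,Y_j\varphi(S)\ge(p-1)\sum_j\mathbb EY_j^2\cdot\mathbb E|S_j|^{p-2}.$$

Since $\gamma_p^p=(p-1)\gamma_{p-2}^{p-2}$, the statement for $p-2$ implies the statement for $p$. □

**Lemma 2.3.** *Fix $\varepsilon\in(0,1/2)$ and $C\ge1$, and let $t$ be large enough. If $\mathbb ES^2=1$, $|Y_j|\le Ct$ and $\mathbb EY_j^2\le\varepsilon/t^2$ for all $j$, then*

$$\Pr[S>(1-2\varepsilon)t]\ge e^{-(1+\varepsilon)t^2/2}.$$

*Proof.* Put $z_j=tY_j$ and $Z_j=\mathbb E\sqrt{1+z_j^2}\in[1,1+\varepsilon]$. Let $Q$ be the product probability measure with density

$$\prod_j\frac{z_j+\sqrt{1+z_j^2}}{Z_j}=e^\Lambda,\qquad\Lambda=\sum_j(\operatorname{arsinh}z_j-\ln Z_j).$$

By symmetry,

$$\mathbb E_QS=\sum_j\frac{t\,\mathbb EY_j^2}{Z_j}\ge(1-\varepsilon)t,\qquad\operatorname{Var}_QS\le\sum_j\mathbb E\Big[Y_j^2\sqrt{1+z_j^2}\Big]\le2Ct^2.$$

Cantelli's inequality gives $Q[S>(1-2\varepsilon)t]\ge\kappa:=\varepsilon^2/(2C+\varepsilon^2)$.

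Next, $z\operatorname{arsinh}z-\sqrt{1+z^2}+1=\int_0^z\operatorname{arsinh}s\,ds\le z^2/2$. Hence

$$\mathbb E_Q\Lambda=\sum_j\Big(\frac{\mathbb E[z_j\operatorname{arsinh}z_j]}{Z_j}-\ln Z_j\Big)\le\sum_j\Big(\frac{\mathbb Ez_j^2}2+1-\frac1{Z_j}-\ln Z_j\Big)\le\frac{t^2}2.$$

Comparing power series shows that $u^2\cosh u\le2\sinh^2u$, so

$$\operatorname{Var}_Q\Lambda\le\sum_j\mathbb E\Big[(\operatorname{arsinh}z_j)^2\sqrt{1+z_j^2}\Big]\le2t^2.$$

Thus $Q[\Lambda>t^2/2+2t/\sqrt\kappa]\le\kappa/2$. The required probability is therefore at least $\frac\kappa2\exp(-t^2/2-2t/\sqrt\kappa)$. □

## 3 A $(1+o(1))\Gamma(p,L)$ approximation algorithm

We prove part 1 of Theorem 1.2. For $p\le L$ use [17], so assume $p\ge L$. Write $\mathrm{Opt}=\mathrm{Opt}_p(A)$ and $\Gamma=\Gamma(p,L)$. Normalize $\max|a_{ij}|=1$, so that $2\le\mathrm{Opt}\le n^2$. Put

$$\eta=(\ln n)^{-2},\qquad k=\max\{1,\lfloor\eta ne^{-L}\rfloor\},\qquad t^2=L+20\ln\ln n=(1+o(1))L.$$

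Call a nonnegative diagonal matrix $D$ *admissible* if $A-D$ has at most $k$ positive eigenvalues.

**Claim 3.1.** *For admissible $D$ with polynomially bounded entries, $\max_{\|x\|_p\le1}(A-D)(x)$ can be computed to additive error $1$ in time $n^{O(k)}$.*

*Proof.* Write $(A-D)(x)=|Fx|^2-H(x)$, where $F$ has $k$ rows and $H\succeq0$. We have $|Fx|^2=\max_z(2\langle z,Fx\rangle-|z|^2)$, and using a particular $z$ loses $|z-Fx|^2$. Enumerate the $n^{O(k)}$ points $z\in\frac1n\mathbb Z^k$ in a ball of polynomial radius. For each of them, maximizing over $x$ is a convex program. □

**Lemma 3.2.** *Given $w\in(0,\infty)^n$, one can sample in polynomial time an admissible $D$ with*

$$\mathbb E\sum_iw_iD_{ii}\le(1+o(1))\,\Gamma\,\|w\|_{p/2}\,\mathrm{Opt}.$$

*The sum is always $O(\ln n)\|w\|_{p/2}\mathrm{Opt}$.*

*Proof.* Assume $\|w\|_{p/2}=1$. Let $W=\operatorname{diag}(w)$ and $B=W^{1/2}AW^{1/2}$. For $S\subseteq[n]$ define

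$$\mathrm{Sdp}(S)=\max\{\operatorname{tr}(BX):X\succeq0,\ X_{ii}\le1\text{ for all }i,\ X_{ii}=0\text{ for }i\in S\}.$$

Duality provides a nonnegative diagonal $D_S$, supported off $S$, with trace $\mathrm{Sdp}(S)$ and with $B(x)\le D_S(x)$ whenever $x$ vanishes on $S$. The map $W^{1/2}$ sends $[-1,1]^n$ into the $\ell_p$ ball. The logarithmic bound for the cube [22, 7] therefore gives $\mathrm{Sdp}(\emptyset)=O(\ln n)\mathrm{Opt}$.

**The walk.** Start at $y=0$ and take $n$ steps. In each step let $S=\{i:|y_i|\ge t\}$, let $X$ attain $\mathrm{Sdp}(S)$, and add $n^{-1/2}X^{1/2}\sigma$ to $y$, where $\sigma$ is uniform in $\{\pm1\}^n$. Coordinates in $S$ do not move, so $\mathrm{Sdp}(S)$ never increases. The conditional expected gain in $B(y)$ is $\mathrm{Sdp}(S)/n$. From now on $y$ and $S$ denote the final values. Then

$$\mathbb E\,\mathrm{Sdp}(S)\le\mathbb EB(y)\le\mathrm{Opt}\cdot\mathbb E\|W^{1/2}y\|_p^2.$$

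Each increment of $y_i$ is a Rademacher sum with $n$ terms and variance at most $1/n$. Hence $|y_i|\le t+1$ and $\mathbb Ee^{\theta|y_i|}\le2e^{\theta^2/2}$ for $\theta>0$. In particular,

$$\Pr[i\in S]\le\beta:=2e^{-t^2/2}=2\eta^5e^{-L/2}.$$

Using $|y_i|^L\le(L/e\theta)^Le^{\theta|y_i|}$ with $\theta=\sqrt L$, we also get, for finite $p$,

$$\mathbb E|y_i|^p\le(t+1)^{p-L}\,\mathbb E|y_i|^L\le2(t+1)^pe^{-L/2}.$$

By Jensen's inequality, $\mathbb E\|W^{1/2}y\|_p^2\le2^{2/p}(t+1)^2e^{-L/p}$. This also holds for $p=\infty$. Thus

$$\mathbb E\,\mathrm{Sdp}(S)\le(1+o(1))\,\Gamma\,\mathrm{Opt}.\tag{2}$$

**Restoring the frozen coordinates.** Let $H=D_\emptyset-B\succeq0$ and $\tau=\sum_{i\in S}(D_\emptyset)_{ii}$. Write $x=x'+x''$, where $x''$ is the restriction of $x$ to $S$. Since $H(x)\ge(1-\eta)H(x')-H(x'')/\eta$,

$$B(x)\le(1-\eta)B(x')+\eta D_\emptyset(x')+D_\emptyset(x'')+H(x'')/\eta.$$

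Because $B$ has zero diagonal, the $S\times S$ block of $H$ has trace $\tau$. So $H(x'')\le\tau|x''|^2/k$ on a subspace of codimension at most $k$. On this subspace $B(x)\le D'(x)$, where

$$D'=D_S+\eta D_\emptyset+D_\emptyset I_S+\frac{\tau}{\eta k}I_S$$

and $I_S$ is the coordinate projection onto $S$.

By Markov's inequality, with probability at least $1-2\eta$ we have both $|S|\le\beta n/\eta$ and $\tau\le\beta\,\mathrm{Sdp}(\emptyset)/\eta$. In that case, since $n/k\le2e^L/\eta$,

$$\operatorname{tr}D'\le\mathrm{Sdp}(S)+\Big(\eta+\frac\beta\eta+\frac{\beta^2n}{\eta^3k}\Big)\mathrm{Sdp}(\emptyset)\le\mathrm{Sdp}(S)+3\eta\,\mathrm{Sdp}(\emptyset).$$

Otherwise replace $D'$ by $D_\emptyset$. In both cases $B-D'$ has at most $k$ positive eigenvalues and $\operatorname{tr}D'\le2\,\mathrm{Sdp}(\emptyset)$. Moreover, $\mathbb E\operatorname{tr}D'\le\mathbb E\,\mathrm{Sdp}(S)+o(\mathrm{Opt})$. By (2), the matrix $D=W^{-1}D'$ is as required. □

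*Proof of Theorem 1.2, part 1.* We would like to take $w_i=(x_i^*)^2$ for an optimal $x^*$, but this vector is unknown. We compete with it by online gradient ascent on $\mathcal W=\{w\ge0:\|w\|_{p/2}\le1\}$.

In round $r$, apply Lemma 3.2 to $w^r+\eta\mathbf 1$, and use the diagonal of the resulting $D^r$ as the gradient. The gradients and the diameter of $\mathcal W$ are polynomially bounded. For any sequence of gradients, the average regret after $R$ rounds is $O(\text{diameter}\cdot\text{gradient bound}/\sqrt R)$ [26]. So for some $R=n^{O(1)}$,

$$\frac1R\sum_rD^r(x^*)\le1+\frac1R\sum_{r,i}w_i^rD^r_{ii}.$$

It follows that we always have

$$\mathrm{Opt}\le Z:=1+\frac1R\sum_r\Big(\max_{\|x\|_p\le1}(A-D^r)(x)+\sum_iw^r_iD^r_{ii}\Big).$$

Each maximum is at most $\mathrm{Opt}$, and $\Gamma\ge L/e\to\infty$. Hence $\mathbb EZ\le(1+o(1))\Gamma\,\mathrm{Opt}$. By Markov's inequality, the least of $\lceil\ln^3n\rceil$ independent copies of $Z$ is at most $(1+\eta)\mathbb EZ$ with probability $1-o(1)$. We output this minimum, with the additive errors of Claim 3.1 rounded upward. The running time is $n^{O(k)}\le n^{O(1)}\exp(ne^{-L})$. □

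## 4 Hardness

Both lower bounds come from the following reduction.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/20)$. Suppose we are given a projection game of size at most $d$, and integers $\omega,M,n$ with $M\ge d\omega$, $n=M\omega$ and $\omega\ge(\ln n)^8$. In randomized time $n^{O(1)}$ one can construct a symmetric $n\times n$ matrix $A$ with zero diagonal such that, as $n\to\infty$:*

- Completeness: *If the game is satisfiable, then $\mathrm{Opt}_p(A)\ge1-o(1)$ for all $p\ge2$.*
- Soundness: *If the game is $(\ell,\varepsilon)$-sound, the following hold with probability $1-o(1)$.*

  *(i) If $p\in(2,\infty)$ is fixed and $\ell\ge\ell_0(p,\varepsilon)$, then $\mathrm{Opt}_p(A)\le(1+O_p(\varepsilon))/\gamma_p^2$.*

  *(ii) If $p$, $\ell/\ln^2n$ and $\ln\omega/\ln\ln n$ all tend to infinity, then $\mathrm{Opt}_p(A)\le(1+O(\varepsilon))/\Gamma(p,2\ln\omega)$.*

The games for part (ii) are supplied by the next result, which is proved in Section 5.

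**Theorem 4.2.** *There is $c>0$ such that, for every fixed $\varepsilon>0$, a randomized polynomial time reduction maps 3CNF formulas with $N$ clauses ($N$ large) to projection games of size at most $N\exp((\ln N)^{1-2c})$. Satisfiable formulas give satisfiable games. Unsatisfiable formulas give $(\lceil\ln^3N\rceil,\varepsilon)$-sound games with probability $1-o(1)$.*

We first deduce the lower bounds. In both proofs, $\varepsilon$ is small compared with the accuracy in the theorem being proved.

*Proof of Theorem 1.1.* By [5, Theorem 1.2], for every fixed $\delta>0$, 3SAT reduces in polynomial time to projection games of size at most $d=N(\ln N)^{O_\delta(1)}$. The game is satisfiable if the formula is. Otherwise no labeling satisfies more than a $\delta$ fraction of its edges.

Take $\delta=\varepsilon/\ell_0^3$ and apply Theorem 4.1(i) with $\omega=\lceil\ln^9N\rceil$ and $M=d\omega$. Then $n=N(\ln N)^{O(1)}$, so $\exp(n/(\ln n)^C)=2^{o(N)}$ for large enough $C$. □

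*Proof of Theorem 1.2, part 2.* Given a formula with $N$ clauses, let $n$ be the least integer with $ne^{-(1-\varepsilon)L(n)}\ge N$. Then $N\le n\le N^{1/\varepsilon}+1$. Minimality and the monotonicity of $L$ give $ne^{-(1-\varepsilon)L}\le N+1$, so $ne^{-L}=o(N)$.

Theorem 4.2 gives a game of size at most $d=Ne^{o(L)}$. Put $\omega=\lfloor\sqrt{n/d}\rfloor$ and $M=\lfloor n/\omega\rfloor$, so that $2\ln\omega\ge(1-\varepsilon-o(1))L$. Apply Theorem 4.1(ii), and pad the matrix with zeros to dimension $n$. By (1), the gap is at least $(1-O(\varepsilon))\Gamma(p,L)$. A better approximation would decide satisfiability in time $2^{o(N)}$, and in polynomial time if $L=\ln n$. □

### 4.1 The reduction

**The test.** Choose a random $v\in V$. For each $j\in\Sigma$ independently, choose a uniform edge $e_j=(u_j,v)$ at $v$. Choose independent uniform signs $\sigma_{j,i}$. For $a=(a_u)_{u\in U}$ with $a_u\in\mathbb R^{\Sigma_u}$, define

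$$X_j=\sum_{i\in\pi_{e_j}^{-1}(j)}\sigma_{j,i}\,a_{u_j}(i),\qquad f_a=\sum_{j\in\Sigma}X_j.$$

The random variable $f_a$ is linear in $a$. Given $v$, the $X_j$ are independent and symmetric. Consequently

$$\mathbb Ef_a^2=\mathbb E_u|a_u|^2=:\|a\|^2.$$

Since $|a_u|^2\le|E|\,\|a\|^2$, Cauchy–Schwarz also gives $f_a^2\le d\|a\|^2$ pointwise.

**The coordinates.** Draw $M$ independent outcomes of the test. Write $\mathbb E_M$ and $\Pr_M$ for averages over this sample. Each outcome indexes a block of $\omega$ coordinates of $\mathbb R^n$, and we identify functions on the sample with vectors that are constant on blocks. Let $Q$ be the orthogonal projection onto these vectors. Let $P$ be the orthogonal projection onto the subspace formed by the sampled functions $f_a$.

**The quadratic form.** Put $\lambda=\lfloor\omega/\ln^2n\rfloor$ and $A'=P-\lambda(Q-P)$. Let $A$ be $A'/n$ with its diagonal erased. The numbers $P_{ii}$ and $(Q-P)_{ii}$ are nonnegative and sum to $1/\omega$, so $|A'_{ii}|\le(\ln n)^{-2}$. Hence for $\|x\|_p\le1$,

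$$|A(x)-\mathrm{val}(x)|\le(\ln n)^{-2},\qquad\mathrm{val}(x):=\|Px\|_2^2-\lambda\|Qx-Px\|_2^2.\tag{3}$$

### 4.2 Completeness

Given a satisfying labeling, let $a_u$ be the indicator of $i_u$. Then $X_j=0$ for $j\ne j_v$, and $X_{j_v}=\pm1$. The sampled function $x=f_a$ therefore lies in $\{\pm1\}^n$ and satisfies $Px=Qx=x$. Thus $\mathrm{val}(x)=1$, and (3) gives completeness.

### 4.3 Soundness

The soundness of the game is used only in the following lemma.

**Lemma 4.3.** *Let the game be $(\ell,\varepsilon)$-sound. Suppose $f=f_a$ satisfies $\mathbb Ef^2=1$ and $\mathbb E(f^2-K^2)_+\le\varepsilon$. Put $b=K/\sqrt\varepsilon$ and assume $\ell\ge b^2$. Then there is a sum $S=\sum_jY_j$ with the following properties.*

1. *Given $v$, the $Y_j$ are independent and symmetric, $|Y_j|\le b$, and $\mathbb E[Y_j^2\mid v]\le b^2/\ell$.*
2. *The numbers $\sigma_v^2=\mathbb E[S^2\mid v]$ satisfy $\sigma_v\le b$ and $\mathbb E\sigma_v^2\ge1-5\varepsilon$.*
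3. *Given $v$ and $S$, the variable $f-S$ is symmetric.*

*Proof.* Let $s_v^2=\mathbb E[f^2\mid v]$. Let $T_v$ consist of the $\ell$ symbols with the largest $\mathbb E[X_j^2\mid v]$, or of all symbols if there are fewer. Set $Y_j=X_j$ if $j\notin T_v$, $|X_j|\le b$ and $s_v\le b$. Otherwise set $Y_j=0$. The choice of retained terms depends only on $v$ and the $|X_j|$, so everything except the bound on $\mathbb E\sigma_v^2$ is immediate.

Let $\mathcal E$ be the event that $s_v>b$, or $\max_j|X_j|>b$, or $u_j$ is explained for some $j\in T_v$. Then

$$\Pr[\mathcal E]\le b^{-2}+b^{-2}+\ell\cdot\ell^{-2}\le3b^{-2}.$$

This event is invariant under reversing all the signs $\sigma_{j,i}$ with a given $j$. Therefore

$$\sum_j\mathbb E[X_j^2\mathbf 1_{\mathcal E}]=\mathbb E[f^2\mathbf 1_{\mathcal E}]\le\varepsilon+K^2\Pr[\mathcal E]\le4\varepsilon.$$

Outside $\mathcal E$, a term is discarded only if $j\in T_v$ and $u_j$ is not explained. The total second moment of all such terms is at most

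$$\mathbb E_{e=(u,v)}\Big[\mathbf 1_{\{u\text{ not explained}\}}\sum_ia_u(i)^2\,\mathbf 1_{\{\pi_e(i)\in T_v\}}\Big]\le\varepsilon\|a\|^2=\varepsilon.\qquad\square$$

**Properties of the sample.** We use two standard facts.

- The average of $M$ i.i.d. positive semidefinite matrices with mean $I$, and with dimension and norm at most $d$, is within $\theta<1$ of $I$ except with probability $2d\exp(-\theta^2M/3d)$ [23].
- For a family of events with growth function $\mathcal S$, except with probability $\delta$, every member $H$ satisfies $|\sqrt{\Pr H}-\sqrt{\Pr_MH}|\le2\sqrt{\ln(8\mathcal S(2M)/\delta)/M}$. This follows from the two relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1].

The events $\{|f_a|>y\}$ are unions of two halfspaces in dimension at most $d$, so for them $\ln\mathcal S(2M)=O(d\ln n)$. Thus, with probability $1-o(1)$, uniformly in $a$ and $y$,

$$\mathbb E_Mf_a^2=(1+o(1))\|a\|^2,\tag{4}$$

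$$\Big|\sqrt{\Pr[|f_a|>y]}-\sqrt{\Pr\nolimits_M[|f_a|>y]}\Big|\le\zeta=O\big(\sqrt{\ln n/\omega}\big).\tag{5}$$

Fix such a sample. Note that the two probabilities in (5) differ by at most $2\zeta$.

**Normalization.** In case (i) put $\rho=\gamma_p^2$. In case (ii) put

$$t^2=(1-2\varepsilon)\min\{p,2\ln\omega\},\qquad\rho=t^2e^{-t^2/p}\ge(1-2\varepsilon)\Gamma(p,2\ln\omega).$$

In both cases $\rho=O(\ln n)$, so the error in (3) is $o(1/\rho)$.

Let $\|x\|_p\le1$. We may assume $\mathrm{val}(x)\ge1/\rho$. Write $Px$ as the sampled function $f_a$, and set $f=f_a/\|a\|$ and $h=Qx/\|a\|$. Averaging over blocks contracts the $\ell_p$ norm. So (4) and the definition of $\mathrm{val}$ give

$$\mathbb Ef^2=1,\qquad\mathbb E_M(h-f)^2\le\frac2\lambda,\qquad\|h\|_p^2\le\frac{1+o(1)}{\mathrm{val}(x)}\le2\rho.\tag{6}$$

It remains to prove that $\|h\|_p^2\ge(1-O(\varepsilon))\rho$.

**The hypothesis of Lemma 4.3.** Let $K=D\sqrt{2\rho}$ with $D\ge2$. Then

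$$\mathbb E_M(h^2-K^2)_+\le\|h\|_p^pK^{2-p}\le2\rho D^{2-p},$$

and the left side vanishes if $p=\infty$. In case (i), choose a constant $D$ for which the right side is at most $\varepsilon/2$. In case (ii), $D=2$ works because $\rho\le p\to\infty$.

By (4) and (6), $\mathbb E_Mh^2=1+o(1)$. Since $y\mapsto\min\{|y|,K\}$ is 1-Lipschitz, it follows that $\mathbb E_M\min\{f^2,K^2\}\ge1-\varepsilon/2-o(1)$. By (5), replacing $\mathbb E_M$ with $\mathbb E$ costs at most $2\zeta K^2=o(1)$. Hence $\mathbb E(f^2-K^2)_+\le\varepsilon$. Our assumptions on $\ell$ give $\ell\ge b^2$, so Lemma 4.3 applies.

**Case (i).** Here $b$ is a constant. By Bernstein's inequality there is $J=J(p,\varepsilon)$ with $\mathbb E[|S|^p\mathbf 1_{\{|S|>J\}}]\le\varepsilon$. Let $\Psi$ equal $|y|^p$ on $[-J,J]$, and extend it by its tangent lines. Then $\Psi$ is convex, Lipschitz, and at most $|y|^p$.

Using property 3, then Lemma 2.2 (which determines $\ell_0$), and then Jensen's inequality,

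$$\mathbb E\Psi(f)\ge\mathbb E\Psi(S)\ge\gamma_p^p\,\mathbb E\sigma_v^p-2\varepsilon\ge\gamma_p^p(1-5\varepsilon)^{p/2}-2\varepsilon.$$

Also $\Pr[|f|>y]-\Pr_M[|f|>y]\le\min\{2\zeta,y^{-2}\}$, and the integral of this bound over $y>0$ is $o(1)$. Together with (6), this yields

$$\|h\|_p^p\ge\mathbb E_M\Psi(h)\ge\mathbb E_M\Psi(f)-o(1)\ge\mathbb E\Psi(f)-o(1),$$

as required.

**Case (ii).** Now $b^2\le8t^2/\varepsilon$. By property 2, a random $v$ has $\sigma_v^2\ge1-6\varepsilon$ with probability at least $\varepsilon/b^2$. For these $v$, Lemma 2.3 applies to the variables $Y_j/\sigma_v$ with $C=4/\sqrt\varepsilon$, because $\ell/t^4\to\infty$. Property 3 and the symmetry of $f$ give $\Pr[|f|>y]\ge\Pr[S>y]$. So for $y=(1-8\varepsilon)t$,

$$\Pr[|f|>y]\ge\beta:=\frac{\varepsilon}{b^2}\,e^{-(1+\varepsilon)t^2/2}.$$

The choice of $t$ gives $\beta\ge\omega^{-1+\varepsilon}/O_\varepsilon(\ln n)$, so $\zeta^2+1/\lambda=o(\beta)$. By (5), $\Pr_M[|f|>y]\ge\beta/4$. By (6), $\Pr_M[|h-f|>1]\le\beta/8$. Hence

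$$\|h\|_p^2\ge(y-1)^2(\beta/8)^{2/p}\ge(1-O(\varepsilon))\,t^2e^{-t^2/p},$$

where we used $t^2\le p$, $b^2=O_\varepsilon(p)$ and $p\to\infty$. This proves Theorem 4.1. □

**Remark 4.4.** If a nonzero diagonal is allowed, use blocks of one coordinate and output $A'/n$. The analysis is unchanged, but now $n=M$, so one may take $\omega=\lfloor n/d\rfloor$. Part 2 of Theorem 1.2 then holds with $\Gamma(p,2L)$ in place of $\Gamma(p,L)$.

## 5 Games that are sound against long lists

We now prove Theorem 4.2. The construction draws on graph powering [9] and on the composition methods of [21, 10]. Here "polylogarithmic" means $(\ln N)^{O_\varepsilon(1)}$. We use two published results.

**Fact A** (Moshkovitz and Raz [20]). *There are constants $\alpha\in(0,1)$ and $q_0$, and a polynomial time reduction from 3SAT to systems of $M_0\le N2^{O((\log N)^{1-\alpha})}$ constraints, each on $q_0$ variables, over an alphabet of size $2^{O((\log N)^{1-\alpha})}$. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, no assignment satisfies more than a fraction $2^{-\Omega((\log N)^\alpha)}$ of the constraints.*

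**Fact B** ([14, Theorem 1.5], strengthening [4]). *There is a universal $\tau>0$ with the following property. Let $\mathbb F$ be a finite field, $f:\mathbb F^m\to\mathbb F$, and $\theta>(D/|\mathbb F|)^\tau$. Assign to each line a polynomial of degree at most $D$. If these agree with $f$ with probability at least $3\theta$ at a random point of a random line, then some polynomial of total degree at most $D$ agrees with $f$ on at least a $2\theta$ fraction of $\mathbb F^m$.*

Embed the alphabet of Fact A in a field $\mathbb F$ of size $2^{\Theta((\log N)^{1-\alpha})}$. Put

$$\ell=\lceil\ln^3N\rceil,\qquad H=\ell^{14},\qquad\theta=\ell^{-4},\qquad q=2q_0.$$

A constraint is a tuple of variables together with a set of satisfying tuples of values. We assume that satisfying tuples agree on repeated variables. Given a list of values for each variable, a constraint is *covered* if one of its satisfying tuples has every entry in the corresponding list.

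**Lemma 5.1.** *In randomized polynomial time, the system of Fact A can be converted into one with $M_1\le M_0\,\mathrm{polylog}\,N$ constraints of arity $q$, in which each variable occurs at most $\Delta=\mathrm{polylog}\,N$ times. Satisfiability is preserved. For unsatisfiable formulas, with probability $1-o(1)$, every choice of lists of size at most $H$ covers at most a $1/H$ fraction of the constraints.*

*Proof.* The new variables are the $q_0M_0$ occurrences of old variables. To draw a new constraint, choose a uniform old one and, for each position, two independent uniform occurrences of its variable. Require that the two values at each position be equal, and that the common values satisfy the old constraint.

Suppose the formula is unsatisfiable, and fix the lists. Call a value popular for an old variable if it is listed at a fraction at least $\kappa=1/(4q_0H^2)$ of its occurrences. There are at most $H/\kappa$ popular values. The probability that two random occurrences share an unpopular value is at most $\kappa H$.

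By assigning random popular values, we see that they cover at most a fraction $(H/\kappa)^{q_0}2^{-\Omega((\log N)^\alpha)}=o(1/H)$ of the old constraints. So a new constraint is covered with probability at most $1/(2H)$.

Draw $M_1=\lceil M_0H^4\ln|\mathbb F|\rceil$ constraints. Hoeffding's inequality and a union bound over at most $|\mathbb F|^{q_0M_0H}$ choices of lists prove the last assertion. A given variable is drawn in a given position with probability at most $1/M_0$. By Chernoff's bound, with probability $1-o(1)$ all variables occur at most $\Delta=\lceil2qM_1/M_0\rceil$ times. If this fails, output a trivial satisfiable system. □

The next lemma is a standard list decoding consequence of Fact B. Let $k$ be a constant and $1\le m=O(\log\log N)$. For $z_1,\dots,z_k,y_0,y_1\in\mathbb F^m$, define $\phi:\mathbb F^{k+2}\to\mathbb F^m$ by

$$\phi(s_1,\dots,s_k,t_0,t_1)=\sum_{r=1}^ks_rz_r+t_0y_0+t_1y_1.\tag{7}$$

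**Lemma 5.2.** *Given lists $T(x)\subseteq\mathbb F$ of size at most $\ell$ for $x\in\mathbb F^m$, there is a set $\mathcal Q$ of at most $2\ell^5$ polynomials of degree at most $m$ with the following property. For all $z_1,\dots,z_k$, except with probability $O_\varepsilon(\ell^{-3})$ over uniform $y_0,y_1$, every polynomial $g$ of degree at most $m$ with $\Pr_\xi[g(\xi)\in T(\phi(\xi))]>\varepsilon/2$ equals $Q\circ\phi$ for some $Q\in\mathcal Q$.*

*Proof.* Choose $f_1,\dots,f_\ell$ with $T(x)\subseteq\{f_1(x),\dots,f_\ell(x)\}$. Let $\mathcal Q_i$ consist of the polynomials of degree at most $m$ that agree with $f_i$ on at least a $\theta$ fraction of the points. Distinct polynomials of this degree agree on at most a fraction $m/|\mathbb F|=o(\theta^2)$. Inclusion–exclusion therefore gives $|\mathcal Q_i|\le2/\theta$. Put $\mathcal Q=\bigcup_i\mathcal Q_i$, and let $Z_i$ be the set where $f_i$ agrees with a member of $\mathcal Q_i$.

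We claim that any assignment of polynomials of degree at most $m$ to lines agrees with $f_i$ at a point outside $Z_i$ with probability less than $3\theta$. Replace $f_i$ on $Z_i$ by random values. There are at most $|\mathbb F|^{4^m}$ polynomials of degree at most $m$. By Hoeffding's inequality, some replacement has fewer than $\theta|\mathbb F|^m$ agreements inside $Z_i$ with each of them. The same bound holds outside $Z_i$ by definition. Fact B now proves the claim.

For every exceptional pair $(y_0,y_1)$, choose an offending $g$. It agrees with some $Q\circ\phi$ on at most a fraction $|\mathcal Q|m/|\mathbb F|\le\varepsilon/4$ of the points. So for at least an $\varepsilon/4$ fraction of the $\xi$, there is $i$ with $g(\xi)=f_i(\phi(\xi))$ and $\phi(\xi)\notin Z_i$. For the other pairs, take $g=0$.

Conditioned on $t_0\ne0$ and $y_1\ne0$, varying $t_1$ in (7) traces a uniformly random line. The restrictions of $g$ thus form a randomized assignment to lines, to which the claim applies by averaging. We conclude that

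$$\frac\varepsilon4\Pr[(y_0,y_1)\text{ is exceptional}]\le\ell\,(3\theta+2/|\mathbb F|)=O(\ell^{-3}).\qquad\square$$

*Proof of Theorem 4.2.* Start from the system of Lemma 5.1. Choose a constant $k$ with $(1-\frac1{2q})^k\le\varepsilon/2$.

**The vertices in $V$.** Call two constraints adjacent if they share a variable. For each constraint $w$, the constraints within distance $k$ of $w$ contain polylogarithmically many variables. Identify these variables with distinct points of $\{0,1\}^m\subseteq\mathbb F^m$, where $m=O(\log\log N)$. The identification depends on $w$. Let $V$ consist of the pairs $(w,x)$ with $x\in\mathbb F^m$, and let $\Sigma=\mathbb F$.

**The vertices in $U$.** Grow a random tree of height $k$ whose nodes carry constraints. The root carries a uniform constraint. Each internal node has two children for each of its $q$ positions. For each child, independently choose a uniform occurrence of the variable at that position, and take the constraint containing it.

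For each leaf $\lambda$, carrying a constraint $w_\lambda$, also choose uniform $y_0,y_1\in\mathbb F^m$. The path from the root to $\lambda$ passes through $k$ variables. Let $z_1,\dots,z_k$ be their points under the identification for $w_\lambda$, and define $\phi_\lambda$ by (7).

An outcome of this experiment is a vertex of $U$. Every possible tree has probability at least $1/G$, for some $G=M_1\Delta^{O(1)}$. We include $\lceil G\Pr[\text{tree}]\rceil$ copies of each tree, with all choices of the $y$'s. This at most doubles the probability of any event.

**Labels and edges.** A label of $u$ consists of a satisfying tuple for each internal node, and a polynomial $g_\lambda$ on $\mathbb F^{k+2}$ of degree at most $m$ for each leaf. We impose one condition for each leaf $\lambda$ and each $r\le k$. The value of $g_\lambda$ at the $r$th unit vector must equal the entry of the $r$th tuple on the path to $\lambda$, at the position through which the path continues.

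For each $\lambda$ and each $\xi\in\mathbb F^{k+2}$, join $u$ to $(w_\lambda,\phi_\lambda(\xi))$. This edge projects a label to $g_\lambda(\xi)$. Discard isolated vertices.

The size of the game is at most $M_1\Delta^{O(1)}|\mathbb F|^{m^{O(1)}}\le N\exp((\ln N)^{1-\alpha/2})$, so we take $c=\alpha/4$. A satisfying assignment gives a satisfying labeling, by using its multilinear extension for each $w$.

**Soundness.** Fix lists of size at most $\ell$ on $V$. For each $w$, let $\mathcal Q_w$ be given by Lemma 5.2. Consider a node attached to its parent through a variable $x$. Its *opinions* are the values at the point representing $x$ of all polynomials in $\mathcal Q_{w_\lambda}$, over all leaves $\lambda$ of its subtree. There are at most $J=2(2q)^k\ell^5$ opinions.

Given $x$, the opinion sets of the two children at one position are independent. Their common law depends only on $x$ and the depth. Let $R_x$ contain every value that, at some depth, is an opinion with probability at least $1/(J\ell^3)$. Then $|R_x|\le kJ^2\ell^3\le H$.

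The tree has $O_\varepsilon(1)$ nodes. Hence each of the following events has probability $O_\varepsilon(\ell^{-3})$.

- Some leaf has an exceptional pair $(y_0,y_1)$. This is Lemma 5.2.
- The two children at some position, with variable $x$, share an opinion outside $R_x$. For one position, the probability is at most $\sum_{j\notin R_x}\Pr[j\text{ is an opinion}]^2\le J/(J\ell^3)$.
- Some node carries a constraint covered by the lists $R_x$. Passing to a child multiplies the largest point probability of the constraint by at most $q$. So for one node the probability is at most $q^k/H$, by Lemma 5.1.

For large $N$, a random $u$ therefore avoids all three events with probability at least $1-\ell^{-2}$. Take such a $u$ and any of its labels. Call a leaf *good* if more than an $\varepsilon/2$ fraction of its edges project the label into the lists. At a good leaf, $g_\lambda=Q\circ\phi_\lambda$ for some $Q\in\mathcal Q_{w_\lambda}$. So if the subtree of a child contains a good leaf, then the parent's entry at that position is an opinion of the child.

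If the subtrees of all $2q$ children of a node contained good leaves, every entry of its tuple would lie in the corresponding $R_x$. Its constraint would be covered, which we have excluded. Hence there are at most $(2q-1)^k$ good leaves, which is at most an $\varepsilon/2$ fraction of all leaves. At most an $\varepsilon$ fraction of the edges at $u$ thus project the label into the lists, so $u$ is not explained. □

## 6 Discussion and open problems

- Theorem 1.2 locates the time scale $\exp(ne^{-p})$ only for $p\ge(\ln n)^{1-c}$. The restriction in the lower bound comes from the size of the PCP in Fact A. Does the same scale govern all large $p$, including large constants?

- Can the polylogarithmic loss in Theorem 1.1 be removed under a gap version of the exponential time hypothesis?

- Our reductions sample both constraints and coordinates. It would be interesting to make them deterministic with the same size bounds.

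- The sums in Lemma 4.3 can resemble compound Poisson variables. They dominate a Gaussian in $L_p$, but need not do so for a general potential. For which one body potentials in the sense of [17] does the optimal polynomial time factor remain optimal in nearly exponential time?

## References

[1] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, and M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. In *SODA*, 2020.

[2] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62(5), 2015.

[3] S. Arora, E. Berger, E. Hazan, G. Kindler, and S. Safra. On non-approximability for quadratic programs. In *FOCS*, 2005.

[4] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23(3), 2003.

[5] M. Bafna, D. Minzer, and N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.

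[6] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

[7] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *FOCS*, 2004.

[8] M. Cygan, M. M. Halldórsson, and G. Kortsarz. Tight bounds on subexponential time approximation of set cover and related problems. In *WAOA*, 2020.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[10] I. Dinur and P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.*, 42(6), 2013.

[11] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[12] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12(1), 2016.

[13] U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 70, 1981.

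[14] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63(4), 2001.

[16] S. Khot and A. Naor. Grothendieck-type inequalities in combinatorial optimization. arXiv:1108.2464.

[17] G. Kindler, A. Naor, and G. Schechtman. The UGC hardness threshold of the ℓ_p Grothendieck problem. *Math. Oper. Res.*, 35(2), 2010.

[18] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44(5), 2015.

[19] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. arXiv:2404.07441.

[20] D. Moshkovitz and R. Raz. Sub-constant error probabilistically checkable proof of almost-linear size. *Comput. Complexity*, 19(3):367–422, 2010.

[21] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), 2010.

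[22] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86(3), 1999.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[24] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 57, 1992.

[25] J. Wu and F. Yang. Quantitative bounds for graph Grothendieck constants. arXiv:2612.07169.

[26] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
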